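# Conducting Rank: A Sharp Tradeoff Among Jacobian Rank, Path Length, and Parameter Count in Wide Networks at Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Everett (2026) proposes that deep architectures trade off Jacobian rank, ensemble-like behavior, and parameter count. We determine how far rewiring can improve this tradeoff at initialization. Our networks have independent Gaussian weight matrices, each used once, joined by arbitrary weight-independent operations. We let the widths grow with the wiring fixed, assuming bounded local derivatives and a nonvanishing Jacobian. Regard a layer of width $m$ as a resistor of resistance $1/m$. We prove that the effective rank of the input–output Jacobian is asymptotically at most $3.789\ldots$ times the conductance of this circuit, and that the constant is optimal. Conversely, every graph of linear or ReLU layers with Gaussian edges has an initialization whose effective rank reaches its conductance. If $L$ ReLU feedforward blocks are wired so that every gradient path crosses at least $k$ of them, the effective rank is therefore $O(L/k^2)$ times the model dimension. Paths of length $\sqrt L$ can carry a constant fraction of the rank, and no wiring improves this order. A companion bound on the tail of the spectrum holds at every finite size and allows short paths.

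## 1 Introduction

A residual network applies its $L$ feedforward blocks in sequence,

$$h_\ell=h_{\ell-1}+\beta\,W_{\rm down}\,\sigma(W_{\rm up}\,\mathrm{Norm}(h_{\ell-1})).$$

Its Jacobian is a sum over paths that enter some blocks and bypass the others. Everett (2026) shows that weighting the long paths collapses the effective rank, while weighting the short ones makes the network resemble an ensemble of shallow models. Wider blocks recover some rank but cost parameters. She describes this as a three-way tradeoff and suggests that it may limit every architecture family.

The residual chain is only one way to connect $L$ blocks. We could also use parallel streams, dense connections, or gates. In Everett's analysis, the typical path length at a fixed rank is bounded for Post-Norm and at most logarithmic in $L$ for Pre-Norm. We ask how long the paths can be under the best wiring.

The answer comes from counting collisions. To transmit $r$ independent directions, a network needs $r$ paths through distinct neurons. Two independent paths of length $k$, drawn from any distribution, share at least $k^2/N$ of the $N$ neurons on average. Each additional direction therefore becomes exponentially weak once $r$ exceeds $N/k^2$. Minimizing the collisions is the same problem as minimizing the energy of an electric current. We make this argument rigorous, including for wirings in which paths interfere. Our contributions, all at Gaussian initialization without weight sharing, are:

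- We bound the tail of the Jacobian spectrum by the distribution of path lengths, for every wiring and at every finite size (Section 3).
- We prove that, in the wide regime of Section 2, the effective rank is at most $3.789\ldots$ times the conductance of the wiring (Section 4).
- We show that graphs of linear or ReLU layers can reach their conductance. They approach the upper bound when no layer is a bottleneck (Section 5).
- We obtain the three-way tradeoff for ReLU feedforward blocks in the same regime, with its optimal constant, measuring composition by the shortest path (Section 6).

These results concern the spectrum at initialization and make no claim about training. Complete proofs are in the appendices.

## 2 Setup

A network has an input $y_0\in\mathbb R^d$ and independent weight matrices $W_1,\dots,W_n$, where $W_i$ has i.i.d. $\mathcal N(0,s_i)$ entries. It computes

$$u_i=g_i(y_0,\dots,y_{i-1}),\qquad y_i=W_iu_i\qquad(i=1,\dots,n),$$

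and outputs $u_0=g_0(y_0,\dots,y_n)\in\mathbb R^d$. The maps $g_i$ are differentiable at the points visited and do not depend on the weights. They are otherwise arbitrary, and include all activations, normalizations, gates, and skips. We set $\mathrm{ReLU}'(0)=0$.

The *wiring* records which $y_j$ are arguments of which $g_i$. Let $M$ be the block matrix of local derivatives $M_{ij}=\partial g_i/\partial y_j$, for $0\le i,j\le n$. The input–output Jacobian is

$$J=J(M,W)=\sum_{k\ge0}S_k,\qquad S_k=\sum_{i_1<\dots<i_k}M_{0i_k}W_{i_k}M_{i_ki_{k-1}}\cdots W_{i_1}M_{i_10}.\tag{1}$$

A sequence $i_1<\dots<i_k$ permitted by the wiring is a *path of order $k$*. A direct skip $S_0=M_{00}$ is a path of order zero.

Matrices that read the same vector, through the same map $g_i$, form a *layer* $v$ and share a block row $M_v$ of $M$. The output is a separate layer, denoted $0$. A path visits the layers of its matrices and the output layer. The *width* $m_v\ge1$ is any integer bound on the rank of $M_v$. It can be the dimension of the layer or, for a ReLU layer, the number of active units. We write $N=\sum_{v\ne0}m_v$ and $m_{\max}=\max_v m_v$.

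With singular values $\sigma_1\ge\sigma_2\ge\cdots$, the effective rank (Roy and Vetterli, 2007) is

$$\operatorname{erank}(J)=\exp\Big(-\sum_\ell p_\ell\log p_\ell\Big),\qquad p_\ell=\frac{\sigma_\ell}{\sum_j\sigma_j}.$$

Jensen's and Hölder's inequalities give

$$\operatorname{erank}(J)\ \ge\ \frac{(\sum\sigma_\ell)^2}{\sum\sigma_\ell^2}\ \ge\ \frac{(\sum\sigma_\ell^2)^2}{\sum\sigma_\ell^4}.\tag{2}$$

In the **wide regime**, the wiring is fixed and $d\to\infty$. For some constant $K$, all dimensions and widths are at most $Kd$, and $s_i\le K/d$. With probability tending to one, $\|M\|\le K$ and $\|J\|_F^2\ge d/K$. Error terms $o(d)$ for random quantities hold in probability.

## 3 Path Length and the Spectral Tail

We first relate the spectrum to the magnitudes of the terms in (1). Define the *energy of order $k$* by

$$\mu_k^2=\sum_{i_1<\dots<i_k}\|M_{0i_k}\|_F^2\;s_{i_k}\cdots s_{i_1}\;\|M_{i_10}\|_F^2 .$$

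Each term has one factor $\|M_{ij}\|_F^2$ for each block along the path and one factor $s_i$ for each weight matrix. Thus $\mu_k^2$ is the mean of $\|S_k\|_F^2$ when the weights are redrawn with $M$ held fixed.

**Theorem 1 (Long paths feed few directions).** *For every network of Section 2, every integer $r\ge1$, and every $\theta\ge0$, conditionally on the forward pass,*

$$\mathbb E\sum_{\ell\ge r+n}\sigma_\ell^2\ \le\ (2m_{\max}+2)^{n/r}\;e^{N\theta^2/(2r)}\sum_k\mu_k^2\,e^{-\theta k}.$$

The first factor is close to one when $r\gg n\log(2m_{\max}+2)$. Apart from this factor, the theorem has two simple consequences.

If every path has order at least $k$, take $\theta=kr/N$. The tail is then at most a fraction $e^{-k^2r/(2N)}$ of the total energy.

If paths shorter than $k$ carry a fraction $\varepsilon$ of the energy, write $r=AN/k^2$ and take $\theta=A^{1/3}/k$. The tail fraction is at most

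$$e^{A^{-1/3}/2}\big(\varepsilon+e^{-A^{1/3}}\big),$$

which tends to $\varepsilon$ as $A$ grows. **Beyond a large multiple of $N/k^2$ directions, the remaining energy is essentially no more than the short paths supply.**

## 4 Conductance and the Effective Rank

A tail bound does not control the effective rank, because a few directions can hold most of $\sum\sigma_\ell^2$ while contributing little to $\sum\sigma_\ell$. We need a bound that applies at every scale of the spectrum.

Assign each layer a voltage drop $\theta_v\ge0$, requiring a total drop of at least one along every path. The *conductance* of the wiring is

$$\mathcal C=\min\Big\{\sum_vm_v\theta_v^2:\ \sum_{v\in\pi}\theta_v\ge1\ \text{ for every path }\pi\Big\}.\tag{3}$$

This is the reciprocal of a vertex form of extremal length (Duffin, 1962). Resistances $1/m_v$ add in series, conductances add in parallel, and a skip acts as a one-way wire. Let

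$$C_\star=\frac{2}{\sqrt\pi}\,e^{(3-\gamma_E)/2}=3.789\ldots,$$

where $\gamma_E$ is Euler's constant.

**Theorem 2 (Conductance bounds the rank).** *In the wide regime,*

$$\operatorname{erank}(J)\le C_\star\,\mathcal C+o(d).$$

*In particular, if every path has order at least $k\ge1$, then $\operatorname{erank}(J)\le C_\star N/k^2+o(d)$.*

The second statement follows by taking $\theta_0=0$ and $\theta_v=1/k$ on all other layers. The bound depends only on the wiring and the widths, so no choice of scales or normalizations can improve it.

The proof studies $\Phi(z)=\log\det(I+zJ^\top J)$. Its logarithmic derivative $z\Phi'(z)$ is a smoothed count of the singular values above $z^{-1/2}$. We show that, for every fixed $z>0$,

$$\Phi\ \ge\ z\Phi'+\frac{(z\Phi')^2}{2\mathcal C}$$

in the wide limit. We then show that the equality case has the largest effective rank.

A direct skip makes Theorem 2 vacuous, and this is unavoidable. The identity plus a long Gaussian chain can put almost all of its energy on the chain and still have almost full effective rank (Appendix C.3). The shortest path in Theorem 2 therefore cannot be replaced by the mean path. Theorem 1 is the statement that applies to such mixtures.

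## 5 Electrical Flows and the Optimal Initialization

A *graph network* is a directed acyclic graph with one source and one sink, both of dimension $d$. The source holds a nonzero input, and every other vertex computes

$$h_v=\sigma_v\Big(\sum_{u\to v}W_{uv}h_u\Big).$$

Here $\sigma_v$ is the identity or ReLU, and is the identity at the sink. Dimensions are fixed multiples of $d$. The layers are the vertices. In computing $\mathcal C$, we take $m_v$ to be the dimension, halved at ReLU vertices. This matches the number of active units up to $o(d)$.

For a probability distribution on paths, let $f_v$ and $f_{uv}$ be the probabilities of using a vertex and an edge. The *electrical flow* minimizes $\sum_vf_v^2/m_v$, and the minimum is $1/\mathcal C$. Let

$$\delta=\max_v\ \mathcal Cf_v/m_v$$

be its largest voltage drop. Delete the edges and vertices with no flow, and initialize the rest with variances

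$$s_{uv}=\frac{f_{uv}}{f_u\,m_v}.\tag{4}$$

**Theorem 3 (The conductance is attained).** *There is a universal function $\eta$, with $\eta(\delta)\to0$ as $\delta\to0$, such that every graph network initialized by (4) satisfies*

$$\operatorname{erank}(J)\ \ge\ \max\{1,\ C_\star-\eta(\delta)\}\;\mathcal C-o(d)$$

*as $d\to\infty$. Moreover, $(\sum\sigma_\ell^2)^2/\sum\sigma_\ell^4=\mathcal C+o(d)$.*

**The best effective rank of a wide graph network lies between $\mathcal C$ and $3.79\,\mathcal C$.** A long chain of equal layers has $\delta\to0$, so the constant in Theorem 2 is optimal.

By Cauchy–Schwarz, the last statement of Theorem 3 implies that the top $r$ directions hold at most a fraction $\sqrt{r/\mathcal C}+o(1)$ of the energy. For such a chain $\mathcal C\asymp N/k^2$, so the threshold in Theorem 1 also has the right order.

## 6 Feedforward Blocks and the Three-Way Tradeoff

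Now suppose the weights form $L$ blocks $u\mapsto W_{\rm down}\mathrm{ReLU}(W_{\rm up}u)$. Each has model dimension $d$ and hidden dimension $m$, with $m/d$ fixed. The parameter count is $P=2Lmd$. Define

$$R=\frac{P}{2k^2(m+2d)}=\frac{Ld}{k^2}\cdot\frac{m}{m+2d}.$$

**Corollary 4 (The sharp tradeoff).** *In the wide regime, every wiring in which all paths cross at least $k\ge1$ blocks satisfies*

$$\operatorname{erank}(J)\le C_\star R+o(d).$$

*If $k$ divides $L$, then the sum of $L/k$ parallel chains of $k$ blocks, initialized by (4), satisfies*

$$\operatorname{erank}(J)\ge(2/d+1/R)^{-1}-o(d).$$

*For these networks $\operatorname{erank}(J)/R\to C_\star$, taking first $d\to\infty$ and then $R/d\to0$.*

For example, take the usual expansion $m=4d$ and $L=k^2$. Every path in the parallel network crosses $\sqrt L$ blocks, yet its effective rank is at least $2d/7-o(d)$. Conversely, retaining effective rank $\varepsilon d$ forces $k\le\sqrt{C_\star L/\varepsilon}$, whatever the wiring and the expansion ratio.

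## 7 Related Work

The closest work is Everett (2026), who poses the three-way tradeoff and supports it for residual chains with measurements and a path-counting heuristic. Her Jacobian expansion follows the ensemble view of Veit et al. (2016). Feng et al. (2022) study the decay of rank with depth, and Baker et al. (2024) bound exact gradient rank by bottlenecks. The conductance accounts for all layers together and can be much smaller than the narrowest one.

Limiting spectra are known for particular wirings. These include products of rectangular Gaussian matrices (Burda et al., 2010), plain networks (Pennington et al., 2018; Pastur, 2020), and residual chains (Tarnowski et al., 2019). Sengupta et al. (2026) study dynamical isometry with several residual streams. For a single chain, our extremal spectrum is the Lambert-function limit of Sakuma and Yoshida (2013), and its entropy can be computed from Haagerup and Möller (2013, Lemma 10). To our knowledge, it has not previously been shown to be extremal over all wirings.

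Hanin and Nica (2018) use path collisions to show that $\sum_v1/m_v$ governs gradient fluctuations in a chain. Chen et al. (2022) define an effective depth and width for graph architectures through a kernel analysis. An electrical description of singular values also appears in mesoscopic physics, where conductance determines the transmission spectrum of a diffusive conductor of any shape (Nazarov, 1994).

Our proofs borrow several tools. Conditioning on the forward pass is standard; see Yang (2020). Expected characteristic polynomials were used by Godsil and Gutman (1981) and Marcus et al. (2022). The disjoint-path expansion is due to Lindström (1973) and Gessel and Viennot (1985). Lemma B.2 is a simple instance of the capacity method of Gurvits (2008).

## 8 Discussion

The tradeoff has a quadratic exchange rate. In the regime $R\ll d$, doubling the shortest path at a fixed rank takes four times as many blocks. Half of this factor lengthens the paths, and the other half supplies parallel routes to offset the added resistance.

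The optimum is itself an ensemble, but its members are deep. Exchanging information between the parallel chains might help learning. It cannot improve the leading constant in the rank.

Width expansion also has a precise price. At fixed $L$, increasing $m$ raises $R$ only toward $Ld/k^2$. At fixed $P$, it lowers $R$. Where the bound is attained, blocks with $m=d$ give twice the effective rank of blocks with $m=4d$, at the same parameter count and shortest path.

## 9 Limitations and Future Work

Only Theorem 1 holds at finite size. The other results take the width to infinity before the number of blocks grows, and we do not quantify how wide a given network must be.

We exclude shared weights, and hence convolution and attention across tokens. The Gaussian assumption cannot simply be dropped: orthogonal matrices with absolute-value activations give an orthogonal Jacobian at every depth. Trained networks are also outside our results. Finally, path length is a proxy for composition. Whether the initialization (4) helps a network learn compositional tasks remains open.

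## 10 Conclusion

In wide networks at Gaussian initialization, the conductance of the wiring bounds the effective rank of the Jacobian, with an optimal constant. For $L$ ReLU feedforward blocks, rewiring can make every gradient path cross $\sqrt L$ blocks while retaining a constant fraction of the rank. No wiring achieves a larger order.

## References

- G. Anderson, A. Guionnet, O. Zeitouni (2010). *An Introduction to Random Matrices.* Cambridge University Press.
- B. Baker et al. (2024). Low-rank learning by design. arXiv:2402.06751.
- Z. Burda, A. Jarosz, G. Livan, M. Nowak, A. Swiech (2010). Eigenvalues and singular values of products of rectangular Gaussian random matrices. arXiv:1007.3594.
- W. Chen, W. Huang, X. Gong, B. Hanin, Z. Wang (2022). Deep architecture connectivity matters for its convergence. arXiv:2205.05662.
- R. Duffin (1962). The extremal length of a network. *J. Math. Anal. Appl.* 5.
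- K. Everett (2026). Transforming rank: How architecture navigates the spectral pathologies of depth. arXiv:2607.14018.
- R. Feng et al. (2022). Rank diminishing in deep neural networks. *NeurIPS.*
- I. Gessel, G. Viennot (1985). Binomial determinants, paths, and hook length formulae. *Adv. Math.* 58.
- C. Godsil, I. Gutman (1981). On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory.*
- L. Gurvits (2008). On multivariate Newton-like inequalities. arXiv:0812.3687.
- U. Haagerup, S. Möller (2013). The law of large numbers for the free multiplicative convolution. arXiv:1211.4457.
- B. Hanin, M. Nica (2018). Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.
- B. Lindström (1973). On the vector representations of induced matroids. *Bull. London Math. Soc.* 5.
- A. Marcus, D. Spielman, N. Srivastava (2022). Finite free convolutions of polynomials. *Probab. Theory Related Fields* 182.
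- Yu. Nazarov (1994). Limits of universality in disordered conductors. *Phys. Rev. Lett.* 73, 134. See also arXiv:cond-mat/9410011.
- L. Pastur (2020). On random matrices arising in deep neural networks: Gaussian case. arXiv:2001.06188.
- J. Pennington, S. Schoenholz, S. Ganguli (2018). The emergence of spectral universality in deep networks. arXiv:1802.09979.
- O. Roy, M. Vetterli (2007). The effective rank: A measure of effective dimensionality. *EUSIPCO.*
- N. Sakuma, H. Yoshida (2013). New limit theorems related to free multiplicative convolution. *Studia Math.* 214.
- B. Sengupta, J. Wang, L. Brunswic (2026). JPmHC dynamical isometry via orthogonal hyper-connections. arXiv:2602.18308.
- W. Tarnowski, P. Warchoł, S. Jastrzębski, J. Tabor, M. Nowak (2019). Dynamical isometry is achieved in residual networks in a universal way for any activation function. arXiv:1809.08848.
- A. Veit, M. Wilber, S. Belongie (2016). Residual networks behave like ensembles of relatively shallow networks. *NeurIPS.*
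- G. Yang (2020). Tensor programs III: Neural matrix laws. arXiv:2009.10685.

## Appendix A. Path Length and the Spectral Tail: Derivations

### A.1 Decoupling the weights from the forward pass

**Lemma A.1.** *There are matrices $G=(G_i)$, distributed as $W$ and independent of the forward pass, such that $J(M,W)-J(M,G)$ has rank at most $n$.*

*Proof.* Let $W'$ be an independent copy of $W$, and let $\Pi_i$ project onto the span of $u_i$. Set

$$G_i=W_i(I-\Pi_i)+W_i'\Pi_i.$$

Given $(W_j,W'_j)_{j<i}$, the matrix $G_i$ has i.i.d. $\mathcal N(0,s_i)$ entries and is independent of $y_i=W_iu_i$. The conditional law of $y_i$ depends only on $y_0,\dots,y_{i-1}$. Induction gives the independence claim.

Each $G_i-W_i$ has rank at most one. By (1), with $M$ and the other weights fixed, $J$ has the form $X+YW_iZ$. Replacing the matrices one at a time gives the rank bound. ∎

From now on we condition on the forward pass and write $\tilde J=J(M,G)$.

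### A.2 The expected determinant

Let $e_r$ be the $r$-th elementary symmetric function of the eigenvalues of $\tilde J^\top\tilde J$. A set of rows or columns of $M$ has *type* $x=(x_0,\dots,x_n)$ if it has $x_i$ elements in block $i$. Put

$$c(x)=\sum_{U,V\text{ of type }x}(\det M_{U,V})^2,\qquad X_v=\sum_{i\in v}x_i .$$

Let $\mathbf a$ be the diagonal matrix equal to $a_i$ on row block $i$, and let $\mathbf b$ equal $b_i$ on column block $i$. By Cauchy–Binet,

$$D(a,b)=\det(I+\mathbf aM\mathbf bM^\top)$$

has nonnegative coefficients, and $c(x)$ is its coefficient of $a^xb^x$.

**Lemma A.2.** *We have*

$$Z(z):=\mathbb E\det(I+z\tilde J^\top\tilde J)=\sum_rz^r\,\mathbb Ee_r=\sum_xz^{x_0}c(x)\prod_{i\ge1}x_i!\,s_i^{x_i}.\tag{5}$$

*Whenever $c(x)>0$,*

$$\sum_vX_v^2/m_v\ \ge\ x_0^2/\mathcal C.\tag{6}$$

*Proof.* Write $*$ for the blocks $1,\dots,n$, and let $G=\bigoplus_iG_i$. The matrix $M_{**}G$ is strictly block triangular, and

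$$\tilde J=M_{00}+M_{0*}G(I-M_{**}G)^{-1}M_{*0}.$$

Since $\det(I-M_{**}G)=1$, the Schur complement formula gives

$$\det\tilde J_{U_0,V_0}=\det\begin{pmatrix}(M_{00})_{U_0,V_0}&-(M_{0*}G)_{U_0,\cdot}\\(M_{*0})_{\cdot,V_0}&I-M_{**}G\end{pmatrix}.$$

Expand in the identity block and apply Cauchy–Binet. The result is

$$\sum\pm\det M_{U,V}\prod_{i\ge1}\det(G_i)_{V_i,U_i},$$

summed over subsets with $|U_i|=|V_i|$ for $i\ge1$, where $U=\bigcup_{i\ge0}U_i$ and $V=\bigcup_{i\ge0}V_i$.

Distinct minors of $G_i$ are multilinear and share no monomial, so they are orthogonal. A minor of size $x_i$ has second moment $x_i!s_i^{x_i}$. Squaring, taking expectations, and summing over $U_0,V_0$ proves (5).

If $c(x)>0$, some term in the permutation expansion of some $\det M_{U,V}$ is nonzero. Draw an arrow $j\to i$ for each entry it takes from $M_{ij}$. Every index $i$ then has in-degree and out-degree $x_i$, so the arrows decompose into simple cycles. Every cycle passes through $0$, because the wiring is otherwise acyclic. We obtain $x_0$ paths that together visit layer $v$ exactly $X_v$ times. The minimizer in (3) therefore satisfies $\sum_v\theta_vX_v\ge x_0$, and Cauchy–Schwarz gives (6). ∎

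### A.3 Proof of Theorem 1

Set $b_0=1$, and define

$$\tau_i=\sum_jb_j\|M_{ij}\|_F^2,\qquad b_i=e^{-\theta}s_i\tau_i\quad(i\ge1),$$

first for $i=1,\dots,n$ in order, and then $\tau_0$ by the same formula. Expanding the recursion gives $\tau_0=\sum_k\mu_k^2e^{-\theta k}$. A matrix with $b_i=0$ contributes nothing to $\tilde J$ and can be deleted. Matrices in one layer have a common value $\tau_v=\operatorname{tr}(M_v\mathbf bM_v^\top)$.

By Cauchy–Binet,

$$c(x)\,b^x\le\sum_{U\text{ of type }x}\det(M\mathbf bM^\top)_{U,U}.$$

Fischer's inequality bounds each minor by the product of its diagonal blocks, one for each layer. Within layer $v$, all matrices have the same rows $M_v$, and a minor with a repeated row vanishes. The sum for that layer is thus $X_v!/\prod_{i\in v}x_i!$ times the $X_v$-th elementary symmetric function of the eigenvalues of $M_v\mathbf bM_v^\top$.

This matrix has rank at most $m_v$. Maclaurin's inequality bounds the symmetric function by $\binom{m_v}{X_v}(\tau_v/m_v)^{X_v}$. Writing $(m)_X=m(m-1)\cdots(m-X+1)$, we obtain for $x_0=r$

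$$c(x)\prod_{i\ge1}x_i!s_i^{x_i}\ \le\ \frac{\tau_0^r}{r!}\prod_{v\ne0}e^{\theta X_v}\frac{(m_v)_{X_v}}{m_v^{X_v}}.$$

The ratio $(m)_X/m^X$ vanishes for $X>m$ and is otherwise at most $e^{-X(X-1)/(2m)}$. Hence

$$(m)_X/m^X\le e^{1/2-X^2/(2m)}.\tag{7}$$

Each factor in the product is therefore at most $2e^{m_v\theta^2/2}$. At most $(m_{\max}+1)^n$ types contribute, so

$$r!\,\mathbb Ee_r\le(2m_{\max}+2)^n\,e^{N\theta^2/2}\,\tau_0^r .$$

Finally, $r!\,e_r$ is a sum over ordered tuples of distinct eigenvalues. At each choice at most $r-1$ eigenvalues are excluded, so

$$r!\,e_r\ge\Big(\sum_{\ell\ge r}\sigma_\ell(\tilde J)^2\Big)^r.$$

Apply Jensen's inequality, and use $\sigma_{\ell+n}(J)\le\sigma_\ell(\tilde J)$ from Lemma A.1. ∎

## Appendix B. Conductance and the Effective Rank: Derivations

### B.1 The limiting spectrum

In the wide regime, $J$ and $\tilde J$ have bounded norms with probability tending to one, and differ by rank at most $n$. Their spectral averages of any continuous function therefore differ by $o(1)$. Also, $d^{-1}\sum\sigma_\ell$ stays bounded below, so their effective ranks differ by $o(d)$. It suffices to treat $\tilde J$ for deterministic sequences of matrices $M$ and widths, and to show that every subsequence has a further subsequence satisfying the theorem.

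We use asymptotic freeness (Anderson et al., 2010, Theorem 5.4.5). Suppose deterministic matrices have bounded norms and all their normalized mixed traces converge. Then their normalized mixed traces with independent normalized Wigner matrices converge in probability, to limits determined by the deterministic limits. This covers rectangular Gaussian matrices, which are off-diagonal corners of Gaussian Wigner matrices.

Pad the blocks of $M$ with zeros to a common size. Pass to a subsequence on which their mixed traces, the dimension ratios, and the numbers $ds_i$ converge, and on which $\mathcal C/d\to\kappa$. The eigenvalue distribution of $\tilde J^\top\tilde J$ then converges in probability to a compactly supported law $\nu$. For Theorem 2, the lower bound on $\|J\|_F$ lets us assume that $\nu$ is not concentrated at zero. Put

$$\varphi(z)=\int\log(1+z\lambda)\,d\nu(\lambda),\qquad\rho(z)=z\varphi'(z).$$

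For a fixed integer $q$, the *$q$-fold enlargement* has blocks $M_{ij}\otimes I_q$, dimensions multiplied by $q$, and variances $s_i/q$. Its normalized mixed traces are unchanged, so it has the same limit $\nu$. Its polynomial $D$ is the $q$-th power of the original one.

**Lemma B.1.** *For every $z>0$, $\log Z(z)=d\varphi(z)+o(d)$. For the $q$-fold enlargement, the same holds with $qd$ in place of $d$.*

*Proof.* Let $\Phi=\log\det(I+z\tilde J^\top\tilde J)$. Since $\Phi/d\to\varphi(z)$ in probability, the lower bound is immediate.

For the upper bound, let $H=\max_i\|G_i\|$. We have $e^\Phi\le(C(1+H))^{2nd}$, and $\mathbb P(H>t)\le ne^{-c'dt^2}$ for all large $t$, with constants independent of $d$. Hence $\mathbb E[e^\Phi;H>B]\to0$ for a large constant $B$.

The gradient of $\Phi$ in $\tilde J$ has Frobenius norm at most $\sqrt{zd}$. On $\{H\le B\}$, the map $G\mapsto\tilde J$ is $O(1)$-Lipschitz in Frobenius norm. As $s_i\le K/d$, it follows that $\Phi$ is an $O(1)$-Lipschitz function of the underlying standard Gaussians on this set.

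Let $\hat\Phi$ be an extension with the same Lipschitz constant. Gaussian concentration gives $\operatorname{Var}\hat\Phi=O(1)$ and $\log\mathbb Ee^{\hat\Phi}\le\mathbb E\hat\Phi+O(1)$. Since $\hat\Phi=\Phi$ with probability tending to one, $\mathbb E\hat\Phi=d\varphi(z)+o(d)$. The same argument applies to the enlargement. ∎

### B.2 A coefficient bound

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Differentiation and substitution of a real value each give a stable polynomial or zero.

**Lemma B.2.** *Let $Q$ be stable, with nonnegative coefficients and degree at most $\Delta$ in each of $p$ variables. For every integer vector $y\ge0$, its coefficient of $t^y$ is at least*

$$(\Delta+1)^{-p}\inf_{t>0}Q(t)/t^y.$$

*Proof.* For $p=1$, the polynomial is real-rooted, so its coefficients are log-concave with no internal zeros. If the $y$-th coefficient vanishes, the infimum is zero. Otherwise some $t>0$ makes the $y$-th term the largest of the at most $\Delta+1$ terms.

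For general $p$, apply this to one variable with the others fixed at positive values. The resulting coefficient is stable or zero as a polynomial in the remaining variables, so induction applies. ∎

The polynomial $\det(\mathbf a+M\mathbf bM^\top)$ is stable, because the matrix has positive definite imaginary part when all variables lie in the upper half-plane. Its powers are stable too. It equals $D(1/a,b)$ times a monomial, so the conclusion of Lemma B.2 holds for every power of $D$.

### B.3 The differential inequality

**Proposition B.3.** *If $\nu$ is not concentrated at zero, then $\kappa>0$ and, for all $z>0$,*

$$\varphi(z)\ge\rho(z)+\frac{\rho(z)^2}{2\kappa}.\tag{8}$$

*Proof.* For real $x\ge0$, write $|x|=\sum_{i\ge0}x_i$ and define

$$F(x)=\inf_{a,b>0}\Big[\log D(a,b)-\sum_{i\ge0}x_i\log(a_ib_i)\Big],\qquad\Omega(x)=\sum_{i\ge1}x_i\big(\log(s_ix_i)-1\big).$$

Terms with $x_i=0$ are zero.

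**The dominant term.** Fix $z$, and let $x$ index the largest term of (5). There are polynomially many terms, $|x|=O(d)$, and $F(x)\ge\log c(x)$. Stirling's formula and Lemma B.1 give

$$F(x)+\Omega(x)+x_0\log z\ \ge\ d\varphi(z)-o(d).\tag{9}$$

**A fraction of that term.** Fix a rational $t\in(0,1]$ with denominator $q$. Then $qtx$ is an integer type for the $q$-fold enlargement. By Lemma B.2, the logarithm of its coefficient is at least $qF(tx)-O(\log d)$. Its factorial and variance factors have logarithm at least $q\Omega(tx)$. This single term is at most the full sum (5), so for every fixed $z'>0$,

$$F(tx)+\Omega(tx)+tx_0\log z'\ \le\ d\varphi(z')+o(d).\tag{10}$$

Taking $t=1$ and subtracting (9) gives

$$x_0\log(z'/z)\le d\big(\varphi(z')-\varphi(z)\big)+o(d).$$

Letting $d\to\infty$ and then $z'\to z$ from either side shows that $x_0/d\to\rho(z)$.

**Comparing the two terms.** Let $t<1$ and $\Lambda=\sum_ix_i\log(a_ib_i)$. For all $a,b>0$,

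$$\log D-t\Lambda\ \ge\ tF(x)+(1-t)\log D.\tag{11}$$

Since $D\ge1$, the left side is bounded below. It is smooth in $(\log a,\log b)$, so Ekeland's principle gives a minimizing sequence along which its gradient tends to zero.

Put $Y=\mathbf a^{1/2}M\mathbf bM^\top\mathbf a^{1/2}$ and $T=Y(I+Y)^{-1}$. The derivative of $\log D$ in $\log a_i$ is $\operatorname{tr}T_{ii}$. Along the sequence, therefore, $\operatorname{tr}T_{ii}\to tx_i$.

The range of $T$ lies in that of $\mathbf a^{1/2}M$, so the diagonal block $T_{vv}$ belonging to layer $v$ has rank at most $m_v$. Consequently,

$$\log D=-\log\det(I-T)\ \ge\ \operatorname{tr}T+\tfrac12\operatorname{tr}T^2\ \ge\ \operatorname{tr}T+\sum_v\frac{(\operatorname{tr}T_{vv})^2}{2m_v}.$$

Pass to the limit along the sequence in (11), and use (6):

$$F(tx)\ \ge\ tF(x)+(1-t)\Big(t|x|+\frac{t^2x_0^2}{2\mathcal C}\Big).$$

Directly from the definition,

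$$\Omega(tx)=t\Omega(x)+t(|x|-x_0)\log t.$$

Insert both into (10) with $z'=z$, and apply (9):

$$(1-t)\,d\varphi(z)\ \ge\ (1-t)\Big(tx_0+\frac{t^2x_0^2}{2\mathcal C}\Big)+t(1-t+\log t)(|x|-x_0)-o(d).$$

Divide by $(1-t)d$ and let $d\to\infty$. Since $\rho(z)>0$, this forces $\kappa>0$. Now let $t\uparrow1$ through the rationals. The term containing $|x|$ disappears because $1-t+\log t=O((1-t)^2)$, leaving (8). ∎

### B.4 Proof of Theorem 2

**The entropy as an integral.** For $0<\gamma<1$,

$$\int_0^\infty\log(1+z\lambda)\,z^{-\gamma-1}dz=\frac{\pi\lambda^\gamma}{\gamma\sin\pi\gamma}.$$

Define

$$A_j(\varphi)=\int_0^\infty\varphi(z)\,z^{-3/2}(\log z)^j\,dz\qquad(j=0,1).$$

The identity and its derivative at $\gamma=1/2$ give

$$A_0=2\pi\!\int\!\sqrt\lambda\,d\nu,\qquad A_1=2A_0-2\pi\!\int\!\sqrt\lambda\log\lambda\,d\nu.$$

It follows that

$$\frac{\operatorname{erank}(\tilde J)}d\ \longrightarrow\ \mathcal E(\varphi):=\frac{A_0}{2\pi}\exp\Big(\frac{A_1}{2A_0}-1\Big).\tag{12}$$

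**The equality case is extremal.** Define $w_\star(z)>0$ by $w_\star e^{w_\star}=z$, and set

$$\varphi_\star=\kappa\,(w_\star+w_\star^2/2).$$

Then $z\varphi_\star'=\kappa w_\star$, so $\varphi_\star$ satisfies (8) with equality.

Multiplying $\tilde J$ by a positive scalar preserves (8) and the effective rank, while scaling $A_0$. We may thus assume $A_0(\varphi)=A_0(\varphi_\star)$.

Write $\varphi=\kappa(w+w^2/2)$ with $w>0$. Inequality (8) says that $\rho\le\kappa w$, or

$$z(1+w)w'\le w.$$

Hence $we^w/z$ is nonincreasing. The sign of $\varphi-\varphi_\star$ is the sign of $we^w/z-1$. Since the two values of $A_0$ agree, there is $z_0>0$ such that $\varphi\ge\varphi_\star$ below $z_0$ and $\varphi\le\varphi_\star$ above it. Therefore

$$A_1(\varphi)-A_1(\varphi_\star)=\int_0^\infty(\varphi-\varphi_\star)\,z^{-3/2}\log(z/z_0)\,dz\le0,$$

and $\mathcal E(\varphi)\le\mathcal E(\varphi_\star)$.

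**The constant.** Integrate by parts twice and substitute $z=we^w$:

$$\int_0^\infty\varphi_\star\,z^{-\gamma-1}dz=\frac\kappa{\gamma^2}\int_0^\infty w^{-\gamma}e^{-\gamma w}dw=\kappa\,\gamma^{\gamma-3}\,\Gamma(1-\gamma).$$

At $\gamma=1/2$, this gives

$$A_0=2^{5/2}\sqrt\pi\,\kappa,\qquad A_1/A_0=5-\gamma_E-\log2.$$

Substitution in (12) yields $\mathcal E(\varphi_\star)=C_\star\kappa$. ∎

## Appendix C. Electrical Flows and Feedforward Blocks: Derivations

### C.1 Proof of Theorem 3

**Flows and voltages.** Let $f$ minimize $\mathcal R=\sum_vf_v^2/m_v$ over distributions on paths. First-order optimality gives $\sum_{v\in\pi}f_v/m_v\ge\mathcal R$ for every path, with equality on the paths used. Thus $\theta_v=f_v/(m_v\mathcal R)$ is feasible in (3), with value $1/\mathcal R$.

Conversely, any feasible $\theta$ satisfies

$$1\le\sum_v\theta_vf_v\le\Big(\mathcal R\sum_vm_v\theta_v^2\Big)^{1/2}.$$

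Hence $\mathcal C=1/\mathcal R$, and $\theta_v=\mathcal Cf_v/m_v$ is optimal. Deleting unused edges preserves $f$, and therefore $\mathcal C$.

**Counting disjoint paths.** Given the earlier vertices, the preactivations at a vertex are i.i.d. centered Gaussians. Their variance is positive with probability tending to one. The number of active units is therefore $m_v'=m_v+o(d)$, where all units of a linear vertex count as active. After Lemma A.1, $\tilde J$ is a linear Gaussian network on the active units. Multiply the variances leaving the source by $\kappa=\mathcal C/d$, which only rescales the Jacobian.

By the Lindström–Gessel–Viennot formula, a minor of $\tilde J$ is a signed sum over systems of neuron-disjoint paths. Each system contributes the product of its weights. Distinct systems give distinct multilinear monomials, which are orthogonal.

Draw $r$ independent paths from the Markov chain with transition probabilities $f_{uv}/f_u$. Each visits $v$ with probability $f_v$. Let $X_v$ count the visits. There are $\prod_v(m_v')_{X_v}$ ways to assign distinct active neurons to these paths, so (4) gives

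$$\mathbb Ee_r=\frac{\mathcal C^r}{r!}\;\mathbb E\prod_v\frac{(m'_v)_{X_v}}{m_v^{X_v}}.\tag{13}$$

**Matching bounds.** Take any subsequential limit $\varphi$ as in Appendix B.1. As in (6), $\sum_vX_v^2/m_v\ge r^2/\mathcal C$. By (7), the product in (13) is at most $\exp(-r^2/(2\mathcal C)+o(d))$, uniformly for $r\le d$. Lemma B.1 and Stirling's formula give

$$\varphi(z)\le\kappa\sup_{w>0}\big[w\log(z/w)+w-w^2/2\big]=\varphi_\star(z).\tag{14}$$

For the reverse bound, fix $0<w<1/\delta$ and take $r=\lfloor w\mathcal C\rfloor$. The law of large numbers gives $X_v/m_v\to w\theta_v\le w\delta<1$. With probability tending to one, the logarithm of the product in (13) is therefore

$$\sum_vm_v\int_0^{w\theta_v}\log(1-u)\,du+o(d).$$

For $0\le y\le1$,

$$-\int_0^y\log(1-u)\,du=\sum_{j\ge2}\frac{y^j}{j(j-1)}\le\frac{y^2+y^3}2 .$$

Using $\sum_vm_v\theta_v^2=\mathcal C$, we obtain

$$\varphi(z)\ge\kappa\big[w\log(z/w)+w-w^2/2-\delta w^3/2\big].\tag{15}$$

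Choose $w=w_\star(z)$. Together, (14) and (15) show that

$$0\le\frac{\varphi_\star(z)-\varphi(z)}\kappa\le\frac{\delta\,w_\star(z)^3}2\qquad\text{whenever }\delta w_\star(z)<1.\tag{16}$$

As $z\to0$, this gives $\varphi(z)=\kappa(z-z^2/2)+O(z^3)$. Thus

$$\int\lambda\,d\nu=\int\lambda^2\,d\nu=\kappa.$$

In particular, the network is in the wide regime. These two moments prove the last statement of the theorem, and (2) gives $\operatorname{erank}(J)\ge\mathcal C-o(d)$.

Finally, $0\le\varphi/\kappa\le\varphi_\star/\kappa$, and neither $\varphi_\star/\kappa$ nor the bound (16) depends on the graph except through $\delta$. Dominated convergence shows that $|A_j(\varphi)-A_j(\varphi_\star)|/\kappa\to0$ as $\delta\to0$, uniformly over graphs. By (12), $\mathcal E(\varphi)/\kappa\to C_\star$ uniformly. ∎

### C.2 Proof of Corollary 4

Each block has an input layer of width at most $d$ and a hidden layer with at most $m/2+o(d)$ active units. Assign them the respective drops

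$$\frac{m}{k(m+2d)}\qquad\text{and}\qquad\frac{2d}{k(m+2d)},$$

and assign zero to the output. Crossing a block then costs $1/k$, so this assignment is feasible. Its value is at most $R+o(d)$. Theorem 2 gives the upper bound.

For the parallel chains, symmetry and convexity show that the electrical flow sends $k/L$ through each chain. A chain has $k$ hidden layers and $k-1$ intermediate linear layers, so

$$\frac1{\mathcal C}=\frac2d+\frac kL\Big(\frac{2k}m+\frac{k-1}d\Big)\le\frac2d+\frac1R.$$

Theorem 3 gives the lower bound.

The drops at the source and sink are $\mathcal C/d\le R/d$. Along a chain the drops sum to one and are equal on layers of the same kind. For $k\ge2$, therefore,

$$\delta\le\max\{R/d,\ 1/(k-1)\}.$$

Since $L\ge k$ and $m/d$ is fixed, $R/d\to0$ forces $k\to\infty$. Thus $\delta\to0$ and $\mathcal C/R\to1$. Theorems 2 and 3 give the limit $C_\star$. ∎

### C.3 Why the mean path does not bound the effective rank

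Fix $a>0$. Let $T$ be a product of $k$ square Gaussian matrices, scaled so that $\|T\|_F^2/d\to a$, and let $J=I+T$. This network has $N=kd$, and its path of order $k$ carries a fraction $a/(1+a)$ of the energy.

Theorem 2 and (2) give $\sum_\ell\sigma_\ell(T)=O(d\sqrt{a/k})$. By Mirsky's inequality,

$$\sum_\ell|\sigma_\ell(J)-1|=O(d\sqrt{a/k}),\qquad\sum_\ell|\sigma_\ell(J)-1|^2=O(ad).$$

Now $|\sigma\log\sigma|\le C(|\sigma-1|+|\sigma-1|^{3/2})$ for an absolute constant $C$. Taking first $d\to\infty$ and then $k\to\infty$, Cauchy–Schwarz gives

$$\frac1d\sum_\ell\sigma_\ell(J)\to1,\qquad\frac1d\sum_\ell\sigma_\ell(J)\log\sigma_\ell(J)\to0.$$

Hence $\operatorname{erank}(J)/d\to1$, although $N/(k^2d)\to0$.
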